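# For Most Large, Highly Underdetermined Systems of Linear Equations, Beating ℓ₁-Minimization Is as Hard as Detecting a Hidden Spike

Claude

*Autonomous unpublished manuscript*

## Abstract

Let Φ be an $n\times m$ Gaussian matrix with $m=\tau n$. Donoho proved that, for most such Φ, ℓ₁-minimization recovers every vector with at most $\rho n$ nonzeros. Donoho and Tanner showed that one may take $\rho\sim 1/(2e\log\tau)$ as $\tau\to\infty$. Exhaustive search goes much further, and we ask whether any efficient method does.

We prove that a polynomial-time method which stably recovers all sparse vectors, with $2e$ replaced by any smaller constant, would solve two other problems. It would detect a negative spike in a Wishart matrix arbitrarily far below the spectral threshold. It would also recover a random $k$-sparse signal from $(2-c)k\log(m/k)$ noisy Gaussian measurements. Both tasks are conjectured to be intractable. *If either conjecture holds, then ℓ₁-minimization is asymptotically optimal among all efficient stable methods, including the constant $2e$.* The techniques include quiet planting, a truncated second moment, and Gaussian comparison.

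## 1 Introduction

Anyone who plans to recover a sparse vector from random linear measurements must decide how many to take. Linear algebra suggests twice the number of nonzeros. Convex optimization asks for more, by a logarithmic factor. Much of the work on greedy, iterative and nonconvex methods has been driven by the hope that this surplus is a defect of the algorithm.

Donoho [11] showed that, for most large matrices, ℓ₁-minimization finds *every* sufficiently sparse solution, and that two popular heuristics do not. He asserted that much denser solutions call for combinatorial search. Where the tractable range ends, and whether ℓ₁-minimization reaches its end, remained open.

We address this by reduction. With $k$ nonzeros and $m\gg k$ unknowns, ℓ₁-minimization succeeds for every signal once there are about $2e\,k\log(m/k)$ equations. Suppose that some efficient, stable method saves one percent of them. We will see that it then breaks two well-studied barriers:

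- It finds a sparse direction of low variance in Gaussian data, from far fewer samples than any known efficient method needs.
- It recovers a *typical* sparse signal from a constant factor fewer than $2k\log(m/k)$ equations.

### 1.1 Background: Limits of Sparse Recovery

Recovery of a proportional number of nonzeros was proved in [11] and by Candès and Tao [6]. Donoho and Tanner [12] obtained the constants $2e$ for all signals and $2$ for typical signals.

Sparse approximation is NP-hard [23], and strong inapproximability results are known under various assumptions [14, 22, 27]. These concern specially constructed matrices. Information-theoretic bounds such as [10] apply equally to exhaustive search, so they cannot locate a computational barrier.

For Gaussian matrices and typical signals there is much evidence of a barrier near $2k\log(m/k)$. It comes from the overlap gap property [16], from message passing and first-order methods [7, 25], and from low-degree polynomials [2]. This evidence says nothing about the range between $2$ and $2e$, where typical signals are easy.

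The closest reductions relate regression to spiked covariance models. Bresler, Park and Persu [4] regress one coordinate of a spiked sample on the others. Kelner, Koehler, Meka and Rohatgi [20] and Buhai, Ding and Tiegel [5] use negative spikes to obtain hardness of regression. Their designs inherit the spike and are therefore correlated. Negative spikes also give hardness of *certifying* restricted isometry [9]. Gupte, Vafa and Vaikuntanathan [18] derive hardness from lattice problems, for ill-conditioned designs and for isotropic designs in a regime where the signal is not identifiable.

### 1.2 This Paper's Contributions

We show how to insert a matrix with a hidden sparse null vector into a larger matrix that is *statistically typical* of the isotropic Gaussian ensemble. The hidden vector becomes the sparse solution of a system with a known right-hand side. A method that handles most matrices and all signals must then reveal it. The insertion works for every constant below $2e$. To our knowledge, this is the first reduction that identifies the sharp constant for efficient recovery of all sparse signals.

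The reductions are unconditional. The conclusion that ℓ₁-minimization is optimal assumes that one of the two problems above is hard.

Hiding a solution without disturbing the ensemble is known as quiet planting [1, 21]. Our truncated second moment is in the style of [24], and Section 6 uses marginal screening [13].

Section 2 states the results and describes the insertion. Sections 3 through 5 prove that it is quiet. Section 6 derives the two consequences. Section 7 shows that ℓ₁-minimization is stable all the way to $2e$.

## 2 Overview

Let $\Phi=G/\sqrt n$, where $G$ is $n\times m$ with independent standard normal entries. Put $\tau=m/n$ and $L=\log\tau$. We let $n\to\infty$ with $m$ at most a fixed power of $n$, so τ may stay bounded or grow. The norm $\|\cdot\|$ is Euclidean. As is customary for Gaussian problems, our reductions use real arithmetic and can sample normal variables.

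**DEFINITION 2.1** Let $K\ge1$. An algorithm Δ is a *$(k,K)$-decoder* if the following holds for all Φ outside a set of probability $o(1)$. For every $x_0$ with $\|x_0\|_0\le k$, every $\nu\ge0$, and every $y$ with $\|y-\Phi x_0\|\le\nu$,
$$\|\Delta(\Phi,y,\nu)-x_0\|\le K\nu .$$
An *exact decoder* need only meet this requirement for $\nu=0$. A randomized decoder may fail with probability $o(1)$, uniformly over these inputs.

The *efficient breakdown point* $\rho_{\rm eff}(\tau,K)$ is the supremum of the ρ for which a polynomial-time $(\rho n,K)$-decoder exists when $m=\lfloor\tau n\rfloor$.

Decoders for Φ and for the unit-column ensemble of [11] convert into one another. One removes the column lengths or draws them at random, and these lengths are all $1+o(1)$.

Here are the two conjectures.

**Hypothesis S** (hidden spike). *Fix $\gamma>1$ and $\beta,f\in(0,1)$, and let $M/N\to\gamma$. Let $\xi\in\mathbb R^M$ have entries $(B_i-f)/\sqrt{f(1-f)M}$, where the $B_i$ are independent Bernoulli$(f)$. No randomized polynomial-time test distinguishes, with error tending to zero, $N$ samples of $\mathcal N(0,I-\beta\xi\xi^{\mathsf T})$ from $N$ samples of $\mathcal N(0,I)$.*

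This is a case of the conjectured hardness of the spiked Wishart model below the spectral threshold $\beta^2=\gamma$. Bandeira, Kunisky and Wein [3] prove that the low-degree likelihood ratio stays bounded there up to degree $o(M/\log M)$, for every centered subgaussian product prior of unit variance.

**Hypothesis T** (typical signals). *For each $\delta>0$ there is $r_0$ with the following property. Let $m/k\to r\ge r_0$, let $n\le(2-\delta)k\log(m/k)$, and fix $\sigma_0>0$. Let $x_0$ be the indicator of a random $k$-set, and let $z$ be standard normal. No randomized polynomial-time algorithm, given $G$ and $y=Gx_0+\sigma_0\|x_0\|z$, finds $x_0$ to within $\|x_0\|/2$ with probability tending to one.*

The evidence was recalled in Section 1.1. The noise is included to rule out lattice methods [15]. Our main result follows.

**THEOREM 2.2** *Let $K(\tau)\to\infty$ with $\log K(\tau)=o(\log\tau)$. If Hypothesis S or Hypothesis T holds, then*
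$$\rho_{\rm eff}(\tau,K(\tau))=\frac{1+o(1)}{2e\log\tau},\qquad\tau\to\infty .$$
*The lower bound is unconditional and is attained by ℓ₁-minimization.*

Behind this theorem are two statements that need no hypothesis. Fix $\epsilon\in(0,1/10]$ and put
$$k=\left\lceil\frac{(1+\epsilon)\,n}{2eL}\right\rceil. \tag{2.1}$$
For a unit vector $v\in\mathbb R^M$, let $W(v,\sigma)$ be the law of an $(n-1)\times M$ matrix $A$ with independent rows $\mathcal N(0,I-(1-\sigma^2)vv^{\mathsf T})$. The entries of $Av$ have variance $\sigma^2$, so $v$ is nearly a null vector when σ is small.

**DEFINITION 2.3** The pair $(v,\sigma)$ is *η-admissible* if $0\le\sigma\le\eta$ and $v=x+w$, where $x$ and $w$ have disjoint supports and:

- $x$ has between $(1-\eta)k$ and $k$ nonzeros, all lying in $[(1-\eta)/\sqrt k,\ (1+\eta)/\sqrt k]$;
- $\|w\|\le\eta\sigma$ and $\|w\|_\infty\le1/\sqrt k$.

**THEOREM 2.4** (Finding a hidden vector) *There are $\eta=\eta(\epsilon)>0$ and $\tau_0(\epsilon)$ for which the following holds. Let $\tau\ge\tau_0$ and let Δ be a $(k,K)$-decoder. There is a randomized polynomial-time algorithm, making one call to Δ, that takes a number $\bar\sigma\le\eta$ and an $(n-1)\times M$ matrix $A$ with*
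$$M\le n\,\tau^{\epsilon/5},$$
*and returns a unit vector $\hat v$. If $A\sim W(v,\sigma)$, where $(v,\sigma)$ is η-admissible and $\sigma\le\bar\sigma$, then*
$$\operatorname{Prob}\{\|\hat v-v\|\le10K\bar\sigma\}\to1,$$
*uniformly in $M$, $v$ and σ. When $\bar\sigma=0$, an exact decoder suffices and $\hat v=v$.*

**THEOREM 2.5** (From all signals to typical signals) *In the same setting, with $\tau_0$ large enough, put*
$$c=\frac{\epsilon^2}{14400},\qquad m'=\Big\lceil k\exp\Big(\big(1+\tfrac{\epsilon}{30}\big)\frac n{2k}\Big)\Big\rceil,\qquad\text{so that}\quad n\le\frac{2k\log(m'/k)}{1+\epsilon/30}.$$
*Let $x_0\in\mathbb R^{m'}$ have $k$ nonzeros, all in $[1,1+\eta/3]$. Let $X$ be an independent standard Gaussian $n\times m'$ matrix, and let $y=Xx_0+\sigma_0\|x_0\|z$, where $z$ is independent standard normal noise and $\sigma_0\le\tau^{-c}$. A polynomial-time algorithm making one call to Δ finds $x_0/\|x_0\|$ to within $22K\tau^{-c}$, with probability tending to one.*

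*If $\sigma_0=0$ and $k<\tau^{2c}$, an exact decoder suffices, and $x_0$ is found exactly.*

*Remark* 2.6. No sharp threshold is assumed when we use Hypothesis S. It is applied with $\gamma=\tau^{\epsilon/5}$, which is arbitrarily far from the spectral threshold. The constant $2e$ comes entirely from the reduction.

*Remark* 2.7. The obstruction is computational. For $j\le n-4$ and $z\ge1$, the least singular value of a standard Gaussian $n\times j$ matrix falls below $(n-j+1)/(ez\sqrt n)$ with probability at most $z^{-(n-j+1)}$ [19, Prop. 10.4]. Take $j=2k\le n/2$ and apply a union bound. It follows, as in [11, Thm. 9.1], that exhaustive search is a $(k,K)$-decoder with $K=O(\tau^{4k/n})$. For $k$ as in (2.1), this $K$ is bounded.

*Remark* 2.8. Each reduction calls Δ once, so subexponential running times also transfer. Our results concern the leading order as $\tau\to\infty$. They leave room for lower-order gains at a fixed τ.

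### 2.1 Geometric Intuition

Think of the columns of $A$ as a cloud of points in $\mathbb R^{n-1}$, among which $k$ unknown points have their centroid at the origin. A decoder owes us nothing on such a matrix, because typical matrices have no sparse null vectors.

Now lift the whole cloud to height $t$ in a new direction $u$. The centroid of the $k$ special points moves onto the ray through $u$. So $u$ has a sparse representation, and we have arranged this without knowing which points are special. Next, surround the lifted cloud with many ordinary Gaussian points and rotate everything at random. If the result is a typical Gaussian cloud, the decoder must find the sparse representation of $u$.

### 2.2 Analytic Intuition

Put $a=2kL/n$, $s^2=t^2k/n$, and $I(z)=z-1-\log z$. Two features could expose the construction.

First, the lifted points could stand out. They are camouflaged if $me^{-t^2/2}\gg n$, that is, if $s^2<a$.

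Second, Φ shrinks a $k$-sparse vector by the factor $s$. A given vector is shrunk this much with probability about $e^{-nI(s^2)/2}$, and there are about $e^{kL}$ supports. So the shrinkage is ordinary if $I(s^2)<a$.

For $a<1$, both conditions can be met exactly when $I(a)<a$. This says $a>1/e$, or $n<2e\,kL$. We therefore take $s^2=1/e$.

### 2.3 Proof Outline

Set $q_0=\epsilon/500$. We choose $\eta\le q_0/3$ small, then $\tau_0$ large, and finally $n$ large. In Sections 3 through 5, constants in $O(\cdot)$ are absolute. Let
$$t=\sqrt{n/(ek)},\qquad p=\operatorname{Prob}\{\mathcal N(0,1)>t\}.$$
By (2.1) and the usual bound on the normal tail,
$$L\le t^2\le\frac{2L}{1+\epsilon},\qquad \frac1p\le3te^{t^2/2}\le3t\,\tau^{1-0.9\epsilon},\qquad \frac{M^2}{pm}\le3t\,\tau^{-\epsilon/2}n\le\eta^2n. \tag{2.2}$$

Given $A$, the *insertion* has three steps.

1. Put a new first row on top of $A$. Its entries are independent standard normals conditioned to exceed $t$.
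2. Append $m-M$ independent standard Gaussian columns. Call the result $H$.
3. Draw a uniform orthogonal matrix $O$ and a uniform signed permutation matrix Π. Output $G=OH\Pi^{\mathsf T}$ and $u=Oe_1$.

For $z\in\mathbb R^M$, write $\tilde z=\Pi(z,0)$, so that $G\tilde z=OH(z,0)$. Let $P_u^\perp$ be the projector onto $u^\perp$, and let $g_i$ be the columns of $G$. With $\theta=(u,\Pi)$, let $\Omega_\theta$ be the intersection of three events:

- $\Omega^1$: $\ \big|\,\|P_u^\perp G\tilde v\|-\sigma\sqrt n\,\big|\le\eta\sigma\sqrt n\ $ and $\ \|P_u^\perp G\tilde w\|\le2\eta\sigma\sqrt n$.
- $\Omega^2$: $\ (1-\eta)^2\sqrt{n/e}\le\langle u,G\tilde x\rangle\le(1+2\eta)\sqrt{n/e}$.
- $\Omega^3$: $\ \#\{i:|\langle u,g_i\rangle|>t\}\le2pm+M+\sqrt{npm}$.

Let $Q$ denote the standard Gaussian measure on $n\times m$ matrices.

**LEMMA 2.9** (Quiet insertion) *If $A\sim W(v,\sigma)$ with $(v,\sigma)$ η-admissible, then $\operatorname{Prob}(\Omega_\theta)\to1$. Moreover, for every Borel set $E$,*
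$$\operatorname{Prob}\{G\in E\}\le3\sqrt{Q(E)}+o(1).$$
*Both statements are uniform in $M$, $v$, σ and $E$.*

This lemma implies Theorem 2.4. Take $E$ to be the decoder's exceptional set. With probability tending to one, the decoder's guarantee applies to $\Phi=G/\sqrt n$ and the event $\Omega_\theta$ occurs. Then $\alpha=\langle u,\Phi\tilde x\rangle$ lies in $[1/2,1]$, and
$$\|u-\Phi(\tilde x/\alpha)\|=\|P_u^\perp\Phi\tilde x\|/\alpha\le4\bar\sigma .$$
Hence $\hat x=\Delta(\Phi,u,4\bar\sigma)$ obeys $\|\alpha\hat x-\tilde x\|\le4K\bar\sigma$.

Let $x^\circ$ consist of the first $M$ coordinates of $\Pi^{\mathsf T}\hat x$. Then $\|\alpha x^\circ-v\|\le5K\bar\sigma$. Return $\hat v=x^\circ/\|x^\circ\|$, or any unit vector if $x^\circ=0$. Normalizing at most doubles the distance to a unit vector, so $\|\hat v-v\|\le10K\bar\sigma$. □

The next three sections prove Lemma 2.9.

## 3 Controlling the Likelihood Ratio

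### 3.1 The Three Events

We have $\|P_u^\perp G\tilde v\|=\|Av\|$ and $\|P_u^\perp G\tilde w\|=\|Aw\|$. The entries of $Av$ are independent $\mathcal N(0,\sigma^2)$. Those of $Aw$ are independent centered normals of variance at most $\eta^2\sigma^2$. So $\operatorname{Prob}(\Omega^1)\to1$.

Next, $\langle u,G\tilde x\rangle=\sum_jx_jH_{1j}$. For $j\le M$, the entry $H_{1j}$ exceeds $t$, has mean at most $t+1/t$, and has variance at most 1. Also $t\sqrt k=\sqrt{n/e}$ and $(1-\eta)^2\sqrt k\le\|x\|_1\le(1+\eta)\sqrt k$. So the lower bound in $\Omega^2$ always holds. The upper bound follows from Chebyshev's inequality once $t^{-2}\le\eta/4$.

The count in $\Omega^3$ is $M$ plus a Binomial$(m-M,2p)$ variable. So $\Omega^3$ fails with probability at most $2/n$.

### 3.2 Proof of Lemma 2.9

Suppose first that $\sigma>0$. Let $T$ be the set of positions to which Π sends $1,\dots,M$, and let $\omega_i$, $i\in T$, be the attached signs. Let $S=\operatorname{supp}\tilde x\subset T$. Define
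$$\kappa(a)=p^{-1}1_{\{a>t\}},\qquad\lambda(z)=\sigma^{-1}\exp\big(-(\sigma^{-2}-1)z^2/2\big).$$
The law of $A$ is invariant under left multiplication by orthogonal matrices. Hence, given θ, the density of $G$ with respect to $Q$ is
$$\Lambda_\theta(G)=\prod_{i\in T}\kappa(\omega_i\langle u,g_i\rangle)\ \prod_{l=1}^{n-1}\lambda(\langle u_l,G\tilde v\rangle), \tag{3.1}$$
where $(u_l)$ is any orthonormal basis of $u^\perp$. Put $\bar\Lambda=\mathbb E_\theta[\Lambda_\theta1_{\Omega_\theta}]$. By Cauchy–Schwarz,
$$\operatorname{Prob}\{G\in E\}\le\operatorname{Prob}(\Omega_\theta^{\,c})+\big(Q(E)\,\mathbb E_Q\bar\Lambda^2\big)^{1/2}. \tag{3.2}$$

Let θ′ be an independent copy of θ, and mark the associated objects with primes. Then
$$\mathbb E_Q\bar\Lambda^2=\mathbb E_{\theta,\theta'}\,\mathbb E_Q[\Lambda_\theta1_{\Omega_\theta}\Lambda_{\theta'}1_{\Omega_{\theta'}}]=\Sigma_{\rm large}+\Sigma_{\rm small}.$$
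Here $\Sigma_{\rm large}$ is the contribution of pairs with $|S\cap S'|>q_0k$, and $\Sigma_{\rm small}$ is the rest. Lemmas 4.1 and 5.1 give $\Sigma_{\rm large}=o(1)$ and $\Sigma_{\rm small}\le6$, uniformly. With (3.2), this proves the lemma for $\sigma>0$.

If $\sigma=0$, then $w=0$, so $(v,\sigma')$ is admissible for every $\sigma'\in(0,\eta]$. The corresponding laws of $G$ converge weakly as $\sigma'\to0$. The bound passes to the limit for open $E$, and then to Borel $E$ by outer regularity of $Q$. □

## 4 Large Overlaps

**LEMMA 4.1** *If η is small enough in terms of ε, then $\Sigma_{\rm large}\to0$.*

We first bound the contribution of one sparse vector, and then estimate the chance that two sparse vectors are both shrunk.

### 4.1 Individual Result

Let $\Lambda_{\tilde x}=\mathbb E_\theta[\Lambda_\theta1_{\Omega_\theta}\mid\tilde x]$.

**LEMMA 4.2** *For every $G$,*
$$\Lambda_{\tilde x}(G)\le\exp\Big(\frac n{2e}+O(\eta n)\Big)\cdot1\Big\{\|G\tilde x\|^2\le(1+O(\eta))\,\frac ne\,\|x\|^2\Big\}.$$

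PROOF: On $\Omega^1$ we have $\|P_u^\perp G\tilde x\|\le(1+3\eta)\sigma\sqrt n$. Together with $\Omega^2$, $\sigma\le\eta$ and $\|x\|=1-O(\eta)$, this gives the indicator. We now bound the factors of (3.1).

*Columns in $S$.* These contribute at most
$$p^{-k}\le(3t)^ke^{kt^2/2}\le\exp\big(n/(2e)+\eta n\big),$$
because $k=n/(et^2)$ and $t$ is large.

*Columns in $T\setminus S$.* Fix $u$ satisfying $\Omega^3$, and average over the signed positions of these columns, choosing them one at a time. At each step there are at least $2(m-M)$ choices, and κ is nonzero for at most $2pm+M+\sqrt{npm}$ of them. By (2.2), the average is at most
$$\left(\frac{2pm+M+\sqrt{npm}}{2p(m-M)}\right)^{M}\le\exp\left(\frac{3M^2}{pm}+\sqrt{\frac{nM^2}{pm}}\right)=e^{O(\eta n)}.$$

*The factors λ.* On $\Omega^1$ their product is at most
$$\sigma^{-(n-1)}\exp\big(-(1-\sigma^2)(1-\eta)^2n/2\big)=\sigma^{-(n-1)}e^{-n/2+O(\eta n)}. \tag{4.1}$$
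This bound does not depend on the positions just averaged.

*The direction $u$.* On $\Omega^1\cap\Omega^2$, the sine of the angle between $u$ and the fixed vector $G\tilde x$ is at most $\sigma\sqrt e\,e^{O(\eta)}$. For uniform $u$, the squared sine has the Beta$(\frac{n-1}2,\frac12)$ law, which stochastically dominates Beta$(\frac{n-1}2,1)$. So the sine is at most $z$ with probability at most $z^{n-1}$. The relevant directions $u$ therefore have measure at most $\sigma^{n-1}e^{n/2+O(\eta n)}$.

This last factor cancels (4.1) up to $e^{O(\eta n)}$. Multiplying the four bounds proves the lemma. □

### 4.2 Shrinking Two Vectors

**LEMMA 4.3** *Let $(Z_i,Z_i')$, $i\le n$, be independent jointly normal pairs with standard marginals and correlation $q$. For $\delta\ge0$,*
$$\operatorname{Prob}\Big\{\|Z\|^2+\|Z'\|^2\le2(1+\delta)\frac ne\Big\}\le\exp\Big(-(2-|q|)\frac n{2e}+\delta n\Big).$$

PROOF: We may assume $q\ge0$. For $b>0$, Markov's inequality bounds the probability by
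$$e^{b(1+\delta)n/e}\,\big[(1+b(1+q))(1+b(1-q))\big]^{-n/2}.$$
Take $b=(e-1)/(1+q)$ and put $z=(1-q)/(1+q)$. The bound is then at most $\exp\big(-\frac n2[e^{-1}+\psi(z)]+\delta n\big)$, where
$$\psi(z)=\log(1+(e-1)z)-\frac{(e-1)z}{e},\qquad\psi'(z)=\frac{(e-1)^2(1-z)}{e\,(1+(e-1)z)}.$$
Since $\psi'(z)/(1-z)$ decreases, ψ is a concave function of $z(2-z)$ on $[0,1]$. As $\psi(0)=0$ and $\psi(1)=1/e$,
$$e\,\psi(z)\ge z(2-z)\ge\frac{2z}{1+z}=1-q .\qquad\square$$

### 4.3 Proof of Lemma 4.1

The overlap $j=|S\cap S'|$ depends only on $\tilde x$ and $\tilde x'$. We may therefore average over the rest of θ and θ′ first. The cosine between $\tilde x$ and $\tilde x'$ is at most $j/k+O(\eta)$ in absolute value. Lemmas 4.2 and 4.3 give
$$\mathbb E_Q[\Lambda_{\tilde x}\Lambda_{\tilde x'}]\le\exp\Big(\frac jk\cdot\frac n{2e}+O(\eta n)\Big)=\exp\big(jt^2/2+O(\eta n)\big).$$
The overlap equals $j$ with probability at most $\binom kj(k/m)^j\le2^ke^{-jL}$. Moreover $2^k\le e^{\eta n}$ and $L\ge(1+\epsilon)t^2/2$. Hence
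$$\Sigma_{\rm large}\le\sum_{q_0k<j\le k}e^{-\epsilon jt^2/2+O(\eta n)}\le k\exp\Big(-\frac{\epsilon q_0n}{2e}+O(\eta n)\Big).$$
Take η to be a small enough multiple of $\epsilon q_0$. □

## 5 Small Overlaps

Factors $e^{O(\eta n)}$ are no longer affordable. On the other hand, the truncation is no longer needed, and we drop it.

**LEMMA 5.1** $\Sigma_{\rm small}\le6$.

### 5.1 A Single Pair

Fix θ and θ′ with $|S\cap S'|\le q_0k$ and $u'\ne\pm u$. Put
$$D=T\cap T',\qquad J=|D|,\qquad q=\langle\tilde v,\tilde v'\rangle,\qquad r=\langle u,u'\rangle,\qquad\zeta_i=\omega_i\omega_i'\quad(i\in D).$$
All entries of $v$ are at most $2/\sqrt k$ in absolute value, and $\|w\|\le\eta$. Therefore
$$|q|\le5q_0,\qquad|q|\le4J/k. \tag{5.1}$$
Let $\Gamma(r)=\mathbb E[\kappa(Z)\kappa(Z')]$, where $Z$ and $Z'$ are jointly normal with standard marginals and correlation $r$.

**LEMMA 5.2** *For every such pair, $\mathbb E_Q[\Lambda_\theta\Lambda_{\theta'}]\le2e^{nq^2}p^{-J}$. If $J\le q_0k$, then also*
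$$\mathbb E_Q[\Lambda_\theta\Lambda_{\theta'}]\le2e^{nq^2}\prod_{i\in D}\Gamma(\zeta_ir).$$

PROOF: In (3.1), choose $u_1$ and $u_1'$ in the plane spanned by $u$ and $u'$, and choose $u_l=u_l'$ for $l\ge2$. The $n-2$ common directions give independent Gaussian integrals, each equal to $(1-(1-\sigma^2)^2q^2)^{-1/2}$. Since $|q|\le1/2$, their product is at most $e^{nq^2}$.

It remains to treat the plane. Let $(a_i,b_i)$ be the coordinates of $g_i$ along $(u,u_1)$, and let $(a_i',b_i')$ be those along $(u',u_1')$. We must bound
$$\mathbb E\Big[\lambda(Y)\lambda(Y')\prod_{i\in T}\kappa(\omega_ia_i)\prod_{i\in T'}\kappa(\omega_i'a_i')\Big],\qquad Y=\sum_i\tilde v_ib_i,\quad Y'=\sum_i\tilde v_i'b_i'. \tag{5.2}$$

For the first claim, set $F=S\setminus S'$ and $F'=S'\setminus S$. For each $i\in D$, replace one of its two factors κ by the upper bound $1/p$: the unprimed factor if $i\in F'$, and the primed factor otherwise. For the second claim, set $F=S\setminus T'$ and $F'=S'\setminus T$, and replace nothing.

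In either case, the surviving factor at $i\in F$ depends only on $a_i$, and the one at $i\in F'$ depends only on $a_i'$. Condition on these variables and on all $g_i$ with $i\notin F\cup F'$. This fixes every factor κ. The variables $b_i$, $i\in F$, and $b_i'$, $i\in F'$, remain independent standard normals, so $(Y,Y')$ is conditionally Gaussian.

Since $|S\setminus F|\le q_0k$, the conditional variance of $Y$ is at least $\|\tilde v_F\|^2\ge1-\eta^2-4q_0\ge0.99$. The same holds for $Y'$. Since $\|\tilde v_{F'}\|\le\eta$ and $\|\tilde v'_F\|\le\eta$, the covariance is at most $2\eta$ in absolute value. So the conditional density of $(Y,Y')$ is at most $1/(2\pi\cdot0.98)$. As $(\int\lambda)^2=2\pi/(1-\sigma^2)$, the conditional expectation of $\lambda(Y)\lambda(Y')$ is at most 2.

The remaining product in (5.2) factors over $i$. Its expectation is $p^{-J}$ in the first case and $\prod_{i\in D}\Gamma(\zeta_ir)$ in the second. □

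**LEMMA 5.3** *There is an absolute constant $C$ such that $\frac12[\Gamma(r)^2+\Gamma(-r)^2]\le\exp(Ct^6r^2)$ for $|r|\le1$.*

PROOF: We have $\Gamma(0)=1$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Thus
$$\Gamma'(r)=\frac{\exp(-t^2/(1+r))}{2\pi p^2\sqrt{1-r^2}}.$$
For $|r|\le t^{-2}$, this formula and (2.2) give $\Gamma'=O(t^2)$, $\Gamma''=O(t^4)$ and $\Gamma=O(1)$. So the even part of $\Gamma^2$ is $1+O(t^4r^2)$. For $|r|>t^{-2}$, use $\Gamma^2\le p^{-2}\le e^{2t^2}\le e^{2t^6r^2}$. □

### 5.2 Proof of Lemma 5.1

Put $J_0=n/L^4$. For large τ we have $J_0\le q_0k$.

*Pairs with $J\le J_0$.* Condition on the two permutations, but not on their signs. The $\zeta_i$ are then independent uniform signs, independent of $r$. We have $q=\sum_{i\in D}\zeta_ic_i$, with fixed numbers $|c_i|\le4/k$.

The even moments of $q$ are at most those of a centered normal of variance $16J_0/k^2=O(1/(nL^2))$. Hence $\mathbb E\,e^{2nq^2}\le2$ for large τ. The even moments of $r$ are at most those of $\mathcal N(0,1/n)$. By Lemma 5.3 and $t^2\le2L$,
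$$\mathbb E\prod_{i\in D}\Gamma(\zeta_ir)^2\le\mathbb E\exp(Ct^6J_0r^2)\le\mathbb E\exp(8Cnr^2/L)\le2 .$$
By Lemma 5.2 and Cauchy–Schwarz, these pairs contribute at most 4.

*Pairs with $J>J_0$.* The probability that $|T\cap T'|=J$ is at most
$$\Big(\frac{eM^2}{Jm}\Big)^J\le\big(eL^4\tau^{0.4\epsilon-1}\big)^J .$$
By (5.1) and $n/k\le2eL$, we have $nq^2\le20q_0Jn/k\le0.22\,\epsilon LJ$. By Lemma 5.2 and (2.2), these pairs contribute at most
$$2\sum_{J\ge1}\big(3et\,L^4\,\tau^{(0.4+0.22-0.9)\epsilon}\big)^J\le2\sum_{J\ge1}2^{-J}=2,$$
once $\tau_0$ is large. □

This completes the proofs of Lemma 2.9 and Theorem 2.4.

## 6 Other Efficient Algorithms

We now show that a decoder at the sparsity (2.1) contradicts each of the two hypotheses.

### 6.1 Detecting a Spike

**LEMMA 6.1** *In the setting of Theorem 2.4, suppose that $K\bar\sigma\le1/200$. Then a polynomial-time test making one call to Δ distinguishes $W(v,\sigma)$ from the standard Gaussian law. Its error tends to zero, uniformly over admissible pairs with $\sigma\le\bar\sigma$.*

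PROOF: Put $N=n-1$. Let $h$ keep the $k$ entries of $\hat v$ that are largest in absolute value. Declare a spike if $\|Ah\|\le\frac12\sqrt N\|h\|$.

The singular values of a standard Gaussian $N\times j$ matrix lie within $\sqrt j+z$ of $\sqrt N$, except with probability $2e^{-z^2/2}$ [8]. For large τ, there are at most $e^{n/100}$ sets of at most $2k$ columns, and $\sqrt{2k}\le\sqrt N/20$. Take $z=\sqrt N/5$. With probability tending to one, a standard Gaussian $N\times M$ matrix $A_0$ then obeys
$$\tfrac34\sqrt N\|d\|\le\|A_0d\|\le\tfrac54\sqrt N\|d\|\qquad\text{whenever }\|d\|_0\le2k .$$
So a false alarm has probability $o(1)$.

In the spiked case, write $A=A_0(I-(1-\sigma)vv^{\mathsf T})$. With probability tending to one, $\|Ad\|\le3\sqrt N\|d\|$ for all such $d$, and $\|Ax\|\le2\sigma\sqrt N$. By Theorem 2.4, $\|h-x\|\le2\|\hat v-x\|\le22K\bar\sigma$. Therefore $\|Ah\|\le68K\bar\sigma\sqrt N$, while $\|h\|\ge1-23K\bar\sigma$. The test declares a spike. □

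### 6.2 Proof of Theorem 2.5

We use the correlations with $y$ to discard most of the columns. The remaining equations then hide a sparse near-null vector.

Put $\delta=\epsilon/60$, so that $c=\delta^2/4$. Put $\mu=\sqrt{n/k}$, so that $4L\le\mu^2\le2eL$. Let $V=(1+\sigma_0^2)\|x_0\|^2$. The matrix $X-yx_0^{\mathsf T}/V$ is independent of $y$, and its rows are independent $\mathcal N(0,I-x_0x_0^{\mathsf T}/V)$.

Rotate the equations so that $y$ points along $e_1$. The first row becomes
$$a=\frac{\|y\|}{V}\,x_0+g',\qquad g'\sim\mathcal N(0,I-x_0x_0^{\mathsf T}/V).$$
The other $n-1$ rows are independent copies of $g'$, and they are independent of $a$.

Retain the columns in $R=\{i:a_i>(1-\delta)\mu\}$. Let $A$ consist of the last $n-1$ rows of these columns, and let $x_R$ be the restriction of $x_0$ to $R$. Conditionally on $a$,
$$A\sim W(v,\sigma),\qquad v=x_R/\|x_R\|,\qquad\sigma^2=1-\|x_R\|^2/V .$$

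*Few columns are retained.* Off the support of $x_0$, the $a_i$ are independent standard normals. The expected number of them retained is at most
$$\tfrac12m'e^{-(1-\delta)^2\mu^2/2}\le ke^{2\delta\mu^2}\le k\tau^{\epsilon/5}.$$
Since $k\le n/4$, we have $|R|\le n\tau^{\epsilon/5}$ with probability tending to one.

*Few true columns are lost.* For large τ, with probability tending to one, $\|y\|/V\ge(1-\delta/4)\mu$. We may write $g'=g-b\langle g,x_0\rangle x_0/\|x_0\|^2$, where $g$ is standard normal and $0\le b\le1$. The correction has entries of order $k^{-1/2}$ in probability. So, outside an event of probability $o(1)$, every lost index has $g_i<-\delta\mu/2$.

For each $i$, this has probability at most $e^{-\delta^2\mu^2/8}/(\delta\mu)\le\tau^{-2c}/(\delta\mu)$, and $\delta\mu\ge2$ for large τ. Hence at most $k\tau^{-2c}$ indices are lost, with probability tending to one. To see this, use Chebyshev's inequality along subsequences where τ is bounded, and Markov's inequality along those where $\tau\to\infty$.

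It follows that $\|x_R\|^2\ge(1-2\tau^{-2c})\|x_0\|^2$ and $\sigma^2\le3\tau^{-2c}$. For large τ, the pair $(v,\sigma)$ is admissible with $w=0$. Also $v$, extended by zeros, is within $2\tau^{-c}$ of $x_0/\|x_0\|$. Theorem 2.4 with $\bar\sigma=2\tau^{-c}$ gives the first claim.

If $\sigma_0=0$ and $k\tau^{-2c}<1$, then no index is lost and $\sigma=0$. Take $\bar\sigma=0$, and recover the length of $x_0$ from $y$. □

### 6.3 The Upper Bound in Theorem 2.2

Suppose that, for some $\epsilon\in(0,1/10]$, we have $\rho_{\rm eff}(\tau,K(\tau))>(1+\epsilon)/(2e\log\tau)$ for arbitrarily large τ. Fix such a τ, as large as needed. Then there is a polynomial-time $(k,K(\tau))$-decoder with $k$ as in (2.1).

*Hypothesis S fails.* Take
$$N=n-1,\qquad M=\lfloor n(m/n)^{\epsilon/5}\rfloor,\qquad f=(1-\eta/2)\lim_n\frac kM,\qquad\beta=1-\frac{4f}{\eta^2}.$$
Then $f\le\tau^{-\epsilon/5}$, so $\beta\in(0,1)$ for large τ. Given ξ, the samples have law $W(v,\sigma)$ with $v=\xi/\|\xi\|$ and $\sigma^2=1-\beta\|\xi\|^2$.

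Let $x$ consist of the positive entries of $v$, and let $w=v-x$. In probability,
$$\|x\|_0/k\to1-\eta/2,\qquad\|w\|\to\sqrt f,\qquad\sigma\to2\sqrt f/\eta .$$
The nonzeros of $\sqrt k\,x$ tend to $\sqrt{(1-f)/(1-\eta/2)}$. The entries of $w$ are smaller in magnitude by the factor $f/(1-f)$.

So, for large τ, the pair $(v,\sigma)$ is admissible with probability tending to one. Take $\bar\sigma=3\sqrt f/\eta$. Since $K(\tau)=\tau^{o(1)}$, we have $\bar\sigma\le\eta$ and $K\bar\sigma\le1/200$ for large τ. Lemma 6.1 now contradicts Hypothesis S.

*Hypothesis T fails.* Apply Theorem 2.5 to binary $x_0$, with the fixed noise level $\sigma_0=\tau^{-c}$. For large τ we have $22K\tau^{-c}\le1/2$. Also $n\le(2-\epsilon/20)k\log(m'/k)$, and $\lim m'/k\ge\tau^2$ is as large as we please. □

## 7 Stability of ℓ₁-Minimization

It remains to prove the lower bound in Theorem 2.2. Exact recovery up to the constant $2e$ is due to Donoho and Tanner [12]. We need a stability constant that does not grow with τ, so we give a direct proof.

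As in [26], we use Gordon's comparison theorem [17], in the following form. Let $G_1$ be a standard Gaussian matrix, let $g$ and $g'$ be independent standard normal vectors of the matching dimensions, and let φ be continuous on a compact set of unit vectors. Then
$$\mathbb E\min_h\big[\|G_1h\|+\varphi(h)\big]\ge\mathbb E\min_h\big[\|g\|+\langle g',h\rangle+\varphi(h)\big]. \tag{7.1}$$

**THEOREM 7.1** *For each $\epsilon\in(0,1)$ there are $K$ and $\tau_1$ such that, for $\tau\ge\tau_1$, the convex program*
$$\min\|x\|_1\quad\text{subject to}\quad\|y-\Phi x\|\le\nu$$
*is a $(k,K)$-decoder with $k=\lfloor(1-\epsilon)n/(2eL)\rfloor$.*

PROOF: The error $h$ obeys $\|\Phi h\|\le2\nu$ and $\|h_{S^c}\|_1\le\|h_S\|_1$ for some set $S$ of size $k$. Let $d$ be a unit vector supported on $S$ whose entries $\pm k^{-1/2}$ match the signs of $h$. Then
$$h=\alpha d+h',\qquad h'\perp d,\qquad\alpha\ge0,\qquad\|h'_{S^c}\|_1\le\alpha\sqrt k. \tag{7.2}$$
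Fix a small $\delta>0$. We show that, with probability tending to one, $\|Gh\|\ge\delta\sqrt n\|h\|$ for all $h$ of the form (7.2). The theorem then holds with $K=2/\delta$.

Fix $d$. Put $t=\sqrt{n/(ek)}$, $s=e^{-1/2}+\delta$, and $U=\|Gd\|^2/n$. Condition on $Gd$, and suppose that $U>s^2$. Let $\mathcal Y$ be the set of unit vectors $u$ with $\langle u,Gd\rangle=s\sqrt n$, and define
$$Z=\min_{h'\perp d,\ \|h'\|=1}\Big[\max_{u\in\mathcal Y}\langle u,Gh'\rangle+t\|h'_{S^c}\|_1\Big].$$
If $Z\ge\delta\sqrt n$, then every $h$ in (7.2) satisfies
$$\|Gh\|\ge\alpha s\sqrt n+\delta\sqrt n\|h'\|-t\alpha\sqrt k=\delta\sqrt n(\alpha+\|h'\|)\ge\delta\sqrt n\|h\|.$$

Each $u\in\mathcal Y$ has component $s/\sqrt U$ along $Gd$, and an arbitrary orthogonal component of length $b=\sqrt{1-s^2/U}$. Condition also on the row of $G$ along $Gd$, and apply (7.1) to the other $n-1$ rows. Averaging over that row gives
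$$\mathbb EZ\ge b\sqrt{n-2}-\mathbb E\max_{\|h'\|\le1}\big[\langle g',h'\rangle-t\|h'_{S^c}\|_1\big]\ge b\sqrt{n-2}-\big(k+me^{-t^2/2}\big)^{1/2}.$$
The last step uses $\mathbb E(|g_i'|-t)_+^2\le e^{-t^2/2}$. Since $t^2/2\ge L/(1-\epsilon)$, we have $me^{-t^2/2}\le n\tau^{-\epsilon}$. So $\mathbb EZ\ge(b-2\delta)\sqrt n$ for large τ and $n$.

The variable $Z$ is a 1-Lipschitz function of the restriction of $G$ to $d^\perp$. By Gaussian concentration,
$$\operatorname{Prob}\{Z<\delta\sqrt n\mid Gd\}\le\exp\Big(-\frac n2\Big(1-\frac{s^2}U\Big)+3\delta n\Big).$$

Now average over $U$, recalling that $I(z)=z-1-\log z$. We have $\operatorname{Prob}\{U\le s^2\}\le e^{-nI(s^2)/2}$, and the density of $U$ at $z$ is at most $\sqrt n\,z^{-1}e^{-nI(z)/2}$.

The function $I(z)+1-s^2/z$ has derivative $(z^2-z+s^2)/z^2$, which is positive because $s^2>1/4$. So this function is at least $I(s^2)$ on $[s^2,1]$. In particular, for $z\ge1$ we have $1-s^2/z\ge1-s^2\ge I(s^2)$. Since $I(1/e)=1/e$, the failure probability for this $d$ is at most
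$$O(\sqrt n)\exp\big(-nI(s^2)/2+3\delta n\big)=\exp\big(-n/(2e)+O(\delta n)\big).$$

For large τ, the number of vectors $d$ is at most $(2em/k)^k\le\exp((1-\epsilon/2)n/(2e))$. Take δ to be a small multiple of ε and apply a union bound. □

Since $K(\tau)\to\infty$, Theorem 7.1 gives the lower bound in Theorem 2.2. With Section 6.3, that theorem is proved.
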